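# A short proof of the complexity bound for Chubanov's method with a Mirror-Prox Basic Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Roos showed that a variant of Chubanov's method, with Mirror-Prox as Basic Procedure, decides the system $Ax=0$, $x>0$ in $O(n^{4.5}L)$ arithmetic operations. Here $A$ is a rational matrix of full row rank, with $n$ columns and bit size $L$. We give a short, self-contained proof for the same algorithm. The longest part of the original analysis, a sufficient condition for a cut, is reduced to one application of the Cauchy–Schwarz inequality, which also yields the best possible constant. No duality theory is used. The proof includes the warm starts made by the Main Algorithm.

**Keywords:** homogeneous linear systems, Chubanov's method, Mirror-Prox method, polynomial time

## 1 Introduction

Let $A$ be a rational $m\times n$ matrix of rank $m$ and bit size $L$. Leaving aside the trivial case $n=1$, we assume $n\ge 2$. The problem is to

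$$\text{find } x\in\mathbf R^n \text{ with } Ax=0,\ x>0. \tag{1}$$

Its alternative in the sense of Stiemke [9] is to

$$\text{find } \eta\in\mathbf R^m \text{ with } A^T\eta\ge 0,\ A^T\eta\neq 0. \tag{2}$$

We need only the obvious fact that the two systems cannot both be feasible, since that would give $0=\eta^TAx>0$.

Chubanov's method [1] has two levels. A Basic Procedure either solves (1) or (2), or finds a *cut*: an inequality $x_j\le\frac12$ valid for all solutions of $Ax=0$ in the unit cube. After a cut, a Main Algorithm halves column $j$ and calls the Basic Procedure again. Roos [8] introduced a sharper test for cuts. Zhang and Roos [11] combined this test with Nemirovski's Mirror-Prox method [5], which had been applied to linear feasibility in [10]. Their main theorem [11, Theorem 8.1] says that the resulting algorithm needs $O(n^{4.5}L)$ operations.

The hard step in their proof is [11, Lemma 4.1], which corrects a lemma of [8]. It states that a point of the unit simplex passes Roos's test if its projection onto the null space has norm at most $n^{-3/2}$. The proof sets up a second-order cone problem, applies strong duality, solves the optimality conditions, and locates the optimal support by a monotonicity analysis of an auxiliary sequence. A second primal-dual pair and its duality gap then lead to an iteration bound of $2n\sqrt n$.

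There are known ways around this lemma. Peña and Soheili [6, 7] obtain $O(n^{3/2})$ iterations for a different procedure, a smooth perceptron with a test of Chubanov's type. Kanoh and Yoshise [2] extend Roos's method to symmetric cones without using the lemma. One can also combine Chubanov's cut estimate with Roos's theorem comparing the two cuts (see [2, Section 1]). This is the shortest earlier route we know. It suffices for the order $O(n^{4.5}L)$, but requires norm at most $\frac12n^{-3/2}$, so it recovers neither the lemma nor the bound $2n\sqrt n$.

Our contribution is a direct proof of the full lemma by one chain of inequalities. It needs no auxiliary optimization problem and no comparison with another cut. The only other estimate we use is the classical inequality for one extragradient step [4, 5], which we prove as well. Summing it at a single point, supplied by the failed stopping tests, bounds the number of iterations.

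This also settles a detail left open in [11]. There the iteration bound is derived for the starting point $(\mathbf 1/n,0)$, whereas later calls start from the rescaled output of the previous call. With the step size $\frac12$ used in [11], we obtain $2n\sqrt n$ iterations for the first start and $1+6n\sqrt n$ for the others.

Section 2 fixes notation and recalls the cuts. Sections 3 and 4 contain the two estimates. Section 5 applies them to the Basic Procedure, and Section 6 proves the main theorem. Section 7 concludes.

## 2 Preliminaries

We write $\mathbf 1$ for the all-one vector, $e_i$ for the $i$-th unit vector, $\|\cdot\|$ for the Euclidean norm, and $a^+=\max(a,0)$, taken entrywise. Put

$$\Delta=\{y\in\mathbf R^n : y\ge0,\ \mathbf 1^Ty=1\},\qquad \mathcal B=\{u\in\mathbf R^n:\|u\|\le1\}.$$

As in [11], time is measured in arithmetic operations. These include comparisons and the square roots needed to project onto $\mathcal B$.

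Let $\mathcal L$ be the null space of the current matrix. Let $P$ be the orthogonal projection onto $\mathcal L$, and $Q$ the one onto $\mathcal L^\perp$. Following [8], define

$$\sigma_j(v)=\sum_{i=1}^n\Bigl(-\frac{v_i}{v_j}\Bigr)^{+},\qquad \sigma(v)=\min_j\sigma_j(v),$$

with $\sigma_j(v)=\infty$ if $v_j=0$. If $v\in\mathcal L^\perp$, $v_j\ne0$ and $x\in\mathcal L\cap[0,1]^n$, then $v^Tx=0$ gives Roos's bound

$$x_j=\sum_{i\ne j}\Bigl(-\frac{v_i}{v_j}\Bigr)x_i\le\sigma_j(v). \tag{3}$$

Thus $y$ yields a cut whenever $\sigma(Qy)\le\frac12$.

## 3 A sufficient condition for a cut

The following statement is [11, Lemma 4.1].

**Lemma 3.1** *If $y\in\Delta$ and $\sigma(Qy)\ge\frac12$, then $\|Py\|>n^{-3/2}$.*

**Proof:** Write $z=Py$ and $v=Qy$, so that $y=z+v$. Let $I=\{i:v_i\ge0\}$ and $J=\{j:v_j<0\}$ have sizes $p$ and $q$. Since $y\in\Delta$ and $y^Tv=\|v\|^2\ge0$, we have $p\ge1$.

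Put $s=-\sum_{j\in J}v_j$. If $v_i>0$, then $s/v_i=\sigma_i(v)\ge\frac12$. Hence $v_i\le2s$ for all $i\in I$. Moreover, $y\ge0$ gives $s\le\sum_{j\in J}z_j$. These two facts and the Cauchy–Schwarz inequality yield

$$1=\mathbf 1^Tz+\mathbf 1^Tv\ \le\ \mathbf 1^Tz+(2p-1)s\ \le\ \sum_{i\in I}z_i+2p\sum_{j\in J}z_j\ \le\ \sqrt{p+4p^2q}\;\|z\|. \tag{4}$$

If $q=0$, the radicand is $n<n^3$. Otherwise it is $p(1+4pq)\le(n-1)(1+n^2)<n^3$. □

The next example is not needed later. It shows that (4) cannot be improved.

**Example 3.2** Partition the indices into sets $I$ and $J$ of sizes $p,q\ge1$. Let $\mathcal L$ be spanned by $\lambda=(\mathbf 1_I,\,2p\mathbf 1_J)$, and take $y=(\mathbf 1_I/p,\,0)$. With $N=\|\lambda\|^2=p+4p^2q$ we get

$$Py=\frac{\lambda}{N},\qquad Qy=\frac{2p}{N}\,(2q\mathbf 1_I,\,-\mathbf 1_J).$$

So $\sigma(Qy)=\frac12$ and $\|Py\|^{-2}=N$. Under the hypotheses of Lemma 3.1, the largest possible value of $\|Py\|^{-2}$ is therefore exactly $\max_{1\le p<n}\bigl(p+4p^2(n-p)\bigr)$.

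## 4 The Mirror-Prox step

### 4.1 Definition of the step

Fix a step size $\gamma\in(0,1]$. For $w=(y,u)\in\mathbf R^{2n}$ put $Gw=\gamma\,(Pu,\,-Py)$. Since $P$ is an orthogonal projection, the linear map $G$ satisfies

$$w^TGw=0,\qquad \|Gw\|\le\|w\|. \tag{5}$$

Let $\Pi$ be the Euclidean projection onto $\Delta\times\mathcal B$. One step from $w$ computes

$$\hat w=\Pi(w-Gw),\qquad w'=\Pi(w-G\hat w). \tag{6}$$

Completing the square shows that this is the update (32)–(33) of [11].

A step costs $O(n^2)$ operations, as it consists of four products with $P$ and two projections onto each of $\mathcal B$ and $\Delta$. The projection of $a$ onto $\mathcal B$ is $a/\max(1,\|a\|)$. Its projection onto $\Delta$ is $(a-\theta\mathbf 1)^+$, where $\mathbf 1^T(a-\theta\mathbf 1)^+=1$. This piecewise linear equation in $\theta$ is solved in $O(n^2)$ operations by evaluating its left side at the $n$ breakpoints.

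### 4.2 Analysis of the step

The next lemma and the idea of its proof go back to Korpelevich [4] and Nemirovski [5]. The point $w$ need not lie in $\Delta\times\mathcal B$.

**Lemma 4.1** *For all $w\in\mathbf R^{2n}$ and $c\in\Delta\times\mathcal B$, the step (6) satisfies*

$$\|w'-c\|^2\le\|w-c\|^2+2c^TG\hat w.$$

**Proof:** If $b=\Pi(w-g)$, then $(w-g-b)^T(a-b)\le0$ for every $a\in\Delta\times\mathcal B$. Equivalently,

$$\|b-a\|^2+\|b-w\|^2-\|w-a\|^2\le2(a-b)^Tg.$$

Apply this with $(b,g,a)=(w',G\hat w,c)$ and with $(b,g,a)=(\hat w,Gw,w')$, and add:

$$\|w'-c\|^2-\|w-c\|^2+\|w'-\hat w\|^2+\|w-\hat w\|^2\le2(c-\hat w)^TG\hat w+2(w'-\hat w)^TG(w-\hat w).$$

By (5), the first term on the right equals $2c^TG\hat w$, and the second is at most $\|w'-\hat w\|^2+\|w-\hat w\|^2$. □

## 5 The Basic Procedure

Algorithm 1 is the Mirror-Prox Basic Procedure (MPBP) of [11] in our notation.

> **Algorithm 1:** MPBP$(P,w_0)$
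>
> Set $k=0$ and $(\tilde y,\tilde u)=w_0$. Repeat:
>
> 1. If $\sigma(Q\tilde y)\le\frac12$, return "cut", with $(\tilde y,\tilde u)$ and a nonempty set $S\subseteq\{j:\sigma_j(Q\tilde y)\le\frac12\}$.
> 2. If $P\tilde y$ or $P\tilde u$ is positive, return "primal", with that vector.
> 3. If $Q\tilde y$ or $Q\tilde u$ is nonnegative and nonzero, return "dual".
> 4. Compute $\hat w_k=\Pi(w_k-Gw_k)$ and $w_{k+1}=\Pi(w_k-G\hat w_k)$.
> 5. Increase $k$ by 1 and set $(\tilde y,\tilde u)=\frac1k(\hat w_0+\dots+\hat w_{k-1})$.

Call $w_0=(y_0,u_0)$ *admissible* if $y_0\ge0$, $\mathbf 1^Ty_0\le1$ and $u_0\in\mathcal B$.

**Lemma 5.1** *From an admissible start, the MPBP stops after at most $1+3n\sqrt n/\gamma$ steps. If $w_0=(\mathbf 1/n,0)$ and $\gamma=\frac12$, it stops after at most $2n\sqrt n$ steps.*

**Proof:** Suppose that it does not stop after $k\ge1$ steps. Then $\tilde y\in\Delta$ and the test in line 1 fails, so $\|P\tilde y\|>n^{-3/2}$ by Lemma 3.1. The test in line 2 also fails, so $(P\tilde u)_i\le0$ for some $i$. Take

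$$c=\bigl(e_i,\ P\tilde y/\|P\tilde y\|\bigr)\in\Delta\times\mathcal B$$

and sum Lemma 4.1 over the $k$ steps. Since $G$ is linear,

$$0\le\|w_k-c\|^2\le\|w_0-c\|^2+2\gamma k\bigl((P\tilde u)_i-\|P\tilde y\|\bigr)\le\|w_0-c\|^2-2\gamma k\,n^{-3/2}.$$

For an admissible start, $\|w_0-c\|^2\le2+4$, so $k\le3n\sqrt n/\gamma$. For $w_0=(\mathbf 1/n,0)$ we have $\|w_0-c\|^2=2-1/n$, so $\gamma=\frac12$ gives $k\le2n\sqrt n-\sqrt n\le 2n\sqrt n-1$. Step number $k+1$ is taken only if these bounds hold, which proves both claims. □

## 6 The Main Algorithm

Let $X=\{x\in[0,1]^n:Ax=0\}$, where $A$ is the original matrix. The algorithm takes as input a number $\tau\in(0,1]$ such that

$$\text{all positive entries of vertices of } X \text{ are at least } \tau,\qquad \log(1/\tau)=O(L). \tag{7}$$

By a classical estimate (cf. [3]), $\tau=2^{-L}$ will do.[^1] Algorithm 2 is the Modified Main Algorithm (MMA) of [11], with the rescaled matrix written as $AD$.

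> **Algorithm 2:** MMA$(A,\tau)$
>
> Set $d=\mathbf 1$ and $(y,u)=(\mathbf 1/n,0)$. Repeat:
>
> 1. Put $D=\operatorname{diag}(d)$ and compute the projection $P=I_n-DA^T(AD^2A^T)^{-1}AD$ onto the null space of $AD$.
> 2. Call MPBP$(P,(y,u))$.
> 3. On "primal", with vector $x'$, return $x=Dx'$. On "dual", return "infeasible".
> 4. On "cut", set $(y,u)=(\tilde y,\tilde u)$, and halve $d_j$ and $y_j$ for each $j\in S$.
> 5. If $\min(d)<\tau$ or $\max(d)<1$, return "infeasible".

As in [11], line 5 reports infeasibility without constructing a solution of (2).

**Theorem 6.1** *Let $A$ be a rational $m\times n$ matrix of rank $m$ and bit size $L$. Fix $\gamma\in(0,1]$ and let $\tau$ satisfy (7). Then the MMA stops after $O(n^{4.5}L)$ arithmetic operations. It returns a solution of (1) if there is one, and "infeasible" otherwise.*

**Proof:** Every round except the last halves an entry of $d$ and leaves $d\ge\tau\mathbf 1$. So there are at most $1+n\log_2(1/\tau)=O(nL)$ rounds.

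Every call has an admissible start. Indeed, the first one does, a returned pair $(\tilde y,\tilde u)$ either equals the input or lies in $\Delta\times\mathcal B$, and halving entries of $y$ preserves admissibility. By Lemma 5.1, a call takes $O(n^{3/2})$ steps. Each costs $O(n^2)$ operations, tests included. Computing $P$ costs $O(n^3)$. Hence a round costs $O(n^{3.5})$, and the total is $O(n^{4.5}L)$.

It remains to check the output. On "primal", $Dx'$ solves (1). On "dual", some vector $DA^T\eta$ is nonnegative and nonzero, so $\eta$ solves (2) and (1) is infeasible.

For line 5, we claim that $x\le d$ holds throughout for all $x\in X$. This is true at the start. If it is true before a cut, then $D^{-1}x$ lies in the unit cube and in the null space of $AD$. So (3) gives $x_j\le d_j/2$ for $j\in S$, and the claim follows. Now suppose that (1) is feasible. Then $X$ contains a positive vector with largest entry 1, so $\max(d)\ge1$. Also, each coordinate is positive at some vertex of $X$, so $\min(d)\ge\tau$ by (7). Thus line 5 never rejects a feasible problem. □

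## 7 Conclusions

The theorem of Zhang and Roos follows from the chain (4), the one-step inequality of Lemma 4.1, and Chubanov's count of the halvings. The saving over [11] has a simple source. There, $\|Py\|$ is minimized exactly for each fixed direction of $Qy$, which requires finding the support of the minimizer. A lower bound needs only the signs of $Qy$, and Example 3.2 shows that in the worst case these signs already give the exact answer.

[^1]: Write $a_{ij}=r_{ij}/t_{ij}$ with integers $r_{ij}$ and $t_{ij}\ge1$, and multiply row $i$ by $\prod_jt_{ij}$. The row becomes integral, with 1-norm at most $\prod_j(|r_{ij}|+t_{ij})$. So every square submatrix $B$ has $|\det B|\le\prod_{i,j}(|r_{ij}|+t_{ij})\le2^L$. The entries of a vertex that lie strictly between 0 and 1 solve a system with a nonsingular such matrix $B$ and an integer right-hand side. By Cramer's rule they are at least $1/|\det B|\ge2^{-L}$.
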